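# A Short Proof of Convergence for Intra-Option Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sutton, Precup, and Singh (1998) showed that one-step intra-option Q-learning converges with probability one to the optimal values of deterministic Markov options, whichever options are executed. Their argument is a reduction to a general theorem of stochastic approximation. We give a direct proof in the same setting: a finite discounted Markov decision process, finitely many options, rewards of bounded variance, and the usual step-size conditions. The proof measures the noise at the optimal values and adds all future noise to the current error. The noise then cancels, and a few lines about convex combinations finish the argument. No rescaling, auxiliary learning process, or stochastic-approximation lemma is needed. The only outside results used are the contraction mapping theorem and the martingale convergence theorem. The argument also covers in-place updates, model learning, and infinite sets of options with shared step sizes and bounded initial estimates.

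## 1 Introduction

Convergence proofs for Q-learning and its relatives face two difficulties. The estimates are updated at unrelated rates, and the noise in each update depends on the estimates, which are not known in advance to be bounded. Many ways of handling these difficulties have been developed (e.g., Watkins and Dayan, 1992; Jaakkola, Jordan, and Singh, 1994; Tsitsiklis, 1994; Szepesvári and Littman, 1999; Borkar and Meyn, 2000; Regehr and Ayoub, 2021). Both arise for *intra-option Q-learning*, in which one transition updates every option that would have chosen the action taken. Sutton, Precup, and Singh (1998, Theorem 1) check that the expected update is a contraction and leave the rest to Jaakkola et al.

Here we prove their theorem directly by combining two existing ideas. One is to measure the noise at the optimal values, as Szepesvári and Littman (1999) do. The other is to shift the iterates by the remaining sum of the noise, an instance of the perturbed-state device of stochastic approximation (see Kushner and Yin, 2003). Our contribution is the observation that together they make the usual intermediate convergence theorems unnecessary.

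Sections 2 and 3 fix the setting and derive the Bellman equation for options. Section 4 reviews earlier proofs and identifies the steps we remove. The convergence proof is in Section 5. Section 6 applies it to in-place updates and to infinite sets of options, and Section 7 applies it to model learning.

## 2 Reinforcement Learning (MDP) Framework

Consider a Markov decision process (MDP) with a finite state set $S$, finite action sets $A_s$, transition probabilities $p^a_{ss'}$, expected rewards $r^a_s$, and discount rate $\gamma\in[0,1)$. Taking action $a_t$ in state $s_t$ produces reward $r_{t+1}$ and state $s_{t+1}$. Let $\mathcal F_t$ be the history just before this outcome is seen, including the initial estimates, $a_t$, and the step sizes for time $t$. We assume that, for some constant $C$,

$$
\Pr\{s_{t+1}=s'\mid\mathcal F_t\}=p^{a_t}_{s_ts'},\qquad
E\{r_{t+1}\mid\mathcal F_t\}=r^{a_t}_{s_t},\qquad
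E\{r_{t+1}^2\mid\mathcal F_t\}\le C. \tag{1}
$$

Rewards may be unbounded, and actions may depend on the history in any way. Throughout, $\|\cdot\|$ is the supremum norm.

We use the martingale convergence theorem in the following textbook form (Williams, 1991, Chapter 12).

> **(M)** Let each $\xi_t$ be square integrable and $\mathcal F_{t+1}$-measurable, with $E\{\xi_t\mid\mathcal F_t\}=0$. If $\sum_t E\{\xi_t^2\mid\mathcal F_t\}<\infty$ w.p.1, then $\sum_t\xi_t$ converges w.p.1.

## 3 Options

A *deterministic Markov option* $o$ can be started in any state of its input set $I_o$. While running, it takes action $\pi_o(s)\in A_s$ in state $s$, and it stops on arrival in $s'$ with probability $\beta_o(s')$. Let $O$ be a set of such options, with $O_s=\{o\in O:s\in I_o\}$ nonempty for every $s$. Except in Section 6, $O$ is finite.

A *table* $Q$ assigns a real number to every pair $(s,o)$ in which $o$ can act, that is, with $s\in I_o$ or $\beta_o(s)<1$. Below, "pair" always means such a pair. For a Markov policy over options $\mu$, let $Q^\mu(s,o)$ be the expected discounted return from running $o$ from $s$ until it stops and following $\mu$ afterwards. The optimal option values are $Q^*_O(s,o)=\sup_\mu Q^\mu(s,o)$, abbreviated $Q^*$.

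According to a table $Q$, the value of arriving in $s$ while running $o$ is

$$
U_Q(s,o)=(1-\beta_o(s))\,Q(s,o)+\beta_o(s)\max_{o'\in O_s}Q(s,o'),
$$

where the first term is omitted if $\beta_o(s)=1$. Neither a maximum nor an average can change by more than its arguments do, so

$$
|U_Q(s,o)-U_{Q'}(s,o)|\le\|Q-Q'\|. \tag{2}
$$

To keep the paper self-contained, we derive the Bellman equation by the standard dynamic-programming argument (cf. Puterman, 1994).

**Lemma 1 (Bellman equation)** *For every pair $(s,o)$, with $a=\pi_o(s)$,*

$$
Q^*(s,o)=r^a_s+\gamma\sum_{s'}p^a_{ss'}\,U_{Q^*}(s',o). \tag{3}
$$

**Proof:** Let $TQ$ be the right side of (3) with $Q$ in place of $Q^*$. Define $T^\mu$ likewise, with the maximum in $U_Q$ replaced by the average under $\mu$. Both operators are monotone $\gamma$-contractions. Let $q$ be the fixed point of $T$. Conditioning on the first transition shows that $Q^\mu$ is the fixed point of $T^\mu$. Hence $Q^\mu=T^\mu Q^\mu\le TQ^\mu$, and iterating gives $Q^\mu\le T^nQ^\mu\to q$. If $\mu$ is greedy for $q$, then $T^\mu q=Tq=q$, so $Q^\mu=q$. Therefore $Q^*=q$. ⋄

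## 4 Earlier Proof Methods

Watkins and Dayan (1992) analyze Q-learning by building a second MDP from the observed transitions, the action-replay process, and comparing it with the true one. Regehr and Ayoub (2021) give a detailed elementary version for deterministic rewards. It uses this construction, the Robbins–Monro theorem, and an iterated error estimate. Jaakkola et al. (1994) and Tsitsiklis (1994) instead center the noise at the current estimates. Its variance can then grow with the estimates, and both proofs use rescaling as well as auxiliary noise recursions. The recent exposition of Belomestny et al. (2026) applies martingale convergence to a bounded process and then passes from the noise series to a reweighted version of it.

The closest proof, and the simplest earlier one that we know, is that of Szepesvári and Littman (1999; see also Szepesvári, 1998, Chapter 3). They compare the algorithm with a second learning process whose targets are computed from $Q^*$. If $w_t$ denotes the temporal-difference error at $Q^*$, the error of this second process obeys

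$$
z_{t+1}=(1-\alpha_t)z_t+\alpha_tw_t .
$$

A stochastic averaging lemma gives $z_t\to0$. This lemma is itself a Robbins–Monro theorem, essentially the case $\gamma=0$ of the result being proved. The difference between the two processes is then handled through an unperturbed recursion, a rescaling lemma, and a perturbed recursion. Wainwright (2019) uses the same $w_t$ and $z_t$ to obtain finite-time bounds for synchronous Q-learning.

We keep $w_t$ but replace $z_t$ by the tail of the series $\sum_t\alpha_tw_t$. A tail of a convergent series tends to zero by definition, so the averaging lemma drops out. One induction and one upper limit then replace the analysis of the difference process. Dividing a proof into a convergent noise series and a deterministic argument is a familiar plan; Karandikar and Rao (2024), for example, follow it with a single step size for all coordinates.

## 5 Intra-Option Value Learning

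Call a pair $(s,o)$ *consistent* at time $t$ if $s=s_t$ and $\pi_o(s)=a_t$. Starting from any table $Q_0$, one-step intra-option Q-learning sets

$$
Q_{t+1}(s,o)=Q_t(s,o)+\alpha_t(s,o)\big[r_{t+1}+\gamma U_{Q_t}(s_{t+1},o)-Q_t(s,o)\big], \tag{4}
$$

where $\alpha_t(s,o)\in[0,1]$ is $\mathcal F_t$-measurable and is zero unless $(s,o)$ is consistent at time $t$. The usual step-size conditions are that, for every pair, w.p.1,

$$
\sum_t\alpha_t(s,o)=\infty,\qquad \sum_t\alpha_t(s,o)^2<\infty. \tag{5}
$$

Sutton et al. leave these conditions, the variance bound, and the finiteness of the table implicit in their appeal to Jaakkola et al. Their explicit hypothesis is that every primitive action is executed infinitely often in every state. This makes every pair consistent infinitely often. Thus (5) holds if, for example, the $n$th update of each pair uses step size $1/n$, or any $c_n\in[0,1]$ with $\sum c_n=\infty$ and $\sum c_n^2<\infty$.

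**Theorem 1 (Convergence of intra-option Q-learning)** *Let $O$ be a finite set of deterministic Markov options in a finite discounted MDP satisfying (1). If the step sizes satisfy (5), then $Q_t\to Q^*_O$ w.p.1, whichever options or actions are executed during learning.*

**Proof:** Products of tables are taken entrywise.

*Step 1: Measure the noise at $Q^*$.* For pairs consistent at time $t$, put

$$
\begin{aligned}
w_t(s,o)&=r_{t+1}+\gamma U_{Q^*}(s_{t+1},o)-Q^*(s,o),\\
h_t(s,o)&=\gamma U_{Q_t}(s_{t+1},o)-\gamma U_{Q^*}(s_{t+1},o),
\end{aligned}
$$

and let both be zero for other pairs. By (4) and (2), the error $\Delta_t=Q_t-Q^*$ satisfies

$$
\Delta_{t+1}=(1-\alpha_t)\Delta_t+\alpha_th_t+\alpha_tw_t,\qquad \|h_t\|\le\gamma\|\Delta_t\|. \tag{6}
$$

By (1) and (3), each entry of $w_t$ has, given $\mathcal F_t$, mean zero and second moment at most the constant $2C+8\|Q^*\|^2$. So $\sum_t\alpha_tw_t$ converges w.p.1, by (5) and (M). Fix a sample path on which this series converges and (5) holds. The rest of the proof is deterministic.

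*Step 2: Add the future noise.* Let

$$
e_t=\sum_{k\ge t}\alpha_kw_k,\qquad x_t=\Delta_t+e_t .
$$

Since $\|e_t\|\to0$, it suffices to show that $\|x_t\|\to0$. Adding $e_{t+1}=e_t-\alpha_tw_t$ to (6) gives $x_{t+1}=(1-\alpha_t)x_t+\alpha_t(h_t+e_t)$. Also $\|h_t\|\le\gamma\|x_t\|+\|e_t\|$. Hence, for every pair $i$,

$$
|x_{t+1}(i)|\le(1-\alpha_t(i))\,|x_t(i)|+\alpha_t(i)\big(\gamma\|x_t\|+2\|e_t\|\big). \tag{7}
$$

*Step 3: Take the upper limit.* Choose $B\ge\|x_0\|$ so large that $\gamma B+2\|e_t\|\le B$ for all $t$. By (7) and induction, $\|x_t\|\le B$ for all $t$, so $L=\limsup_t\|x_t\|$ is finite.

Let $b>\gamma L$. From some time $n$ on, $\gamma\|x_t\|+2\|e_t\|\le b$, and (7) gives $|x_{t+1}(i)|-b\le(1-\alpha_t(i))(|x_t(i)|-b)$. Therefore, for $t\ge n$,

$$
|x_t(i)|\le b+B\prod_{k=n}^{t-1}(1-\alpha_k(i)). \tag{8}
$$

Each of these finitely many products tends to zero, because $\sum_k\alpha_k(i)=\infty$. Thus $L\le b$ for every $b>\gamma L$. It follows that $L\le\gamma L$, so $L=0$. ⋄

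## 6 Illustrations of the Method

Steps 2 and 3 hold on each sample path separately. This makes it easy to treat two other readings of the original theorem.

In the experiments of Sutton et al., the options consistent with a transition are updated one after another. If this is done in place, a later update can read entries that already depend on the current reward. This does not affect our noise term, which involves no estimates.

**Corollary 1 (In-place updates)** *Theorem 1 remains true if, at each time, the consistent pairs are updated once each, in any order, with each update reading the latest table.*

**Proof:** Number the individual updates consecutively. Relation (6) holds in this numbering, with $h$ computed from the latest table. For each pair, the series $\sum\alpha$ and $\sum\alpha w$ have the same nonzero terms as in Step 1, in the same order. So w.p.1 the first diverges and the second converges, and Steps 2 and 3 apply. ⋄

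Next, the original statement speaks of any set of options, and a finite MDP admits infinitely many termination conditions. For infinite $O$ we replace maxima by suprema and require tables, including $Q_0$, to be bounded. To avoid questions of measurability, we let policies use discrete distributions over options. We say that the step sizes are *shared* if $\alpha_t(s,o)$ depends on $o$ only through the action $\pi_o(s)$.

**Corollary 2 (Infinitely many options)** *For an arbitrary set of deterministic Markov options in a finite discounted MDP satisfying (1), with $Q_0$ bounded and shared step sizes satisfying (5), $\|Q_t-Q^*_O\|\to0$ w.p.1.*

**Proof:** The finiteness of $O$ was used in three places.

First, Lemma 1 used a greedy policy. Take instead a policy $\mu$ that is greedy for $q$ to within $\eta>0$. Then $\|T^\mu q-q\|\le\eta$, so $\|Q^\mu-q\|\le\eta/(1-\gamma)$. Letting $\eta\to0$ again gives $Q^*=q$.

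Second, we needed $\|e_t\|\to0$ w.p.1. By (3), for a consistent pair with $a=\pi_o(s)$,

$$
w_t(s,o)=(r_{t+1}-r^a_s)+\gamma\sum_{s'}\big(\delta_{s_{t+1}s'}-p^a_{ss'}\big)U_{Q^*}(s',o),
$$

where $\delta$ is the Kronecker delta. Multiply each of the centered differences in parentheses by the shared step size for $(s,a)$ and sum over $t$. This gives finitely many series, all convergent w.p.1 by (M). Every entry of $e_t$ is a linear combination of their tails, with coefficients bounded by $\max(1,\|Q^*\|)$. Hence $\|e_t\|\to0$.

Third, we needed finitely many distinct products in (8). Sharing ensures this. ⋄

For infinite $O$, condition (5) alone is not enough. Take one state, one action, reward $-1$, and $\gamma=1/2$, so that every option has value $-2$. For $n\ge1$, let $o_n$ terminate with probability $1/n$ and use step size $1/(t+n)$, and let $Q_0=0$. All estimates and targets stay in $[-2,0]$, so $Q_t(o_n)\ge-2t/n$. Thus $\sup_nQ_t(o_n)=0$ at every time. The target for $o_1$ is then always $-1$, and $Q_t(o_1)=-1$ for all $t\ge1$.

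## 7 Intra-Option Model Learning

Sutton et al. also give rules for learning the model of an option, without a convergence theorem. Suppose that $o$, run from $s$ at time $0$, stops at time $k$. Its model consists of

$$
r^o_s=E\{r_1+\gamma r_2+\dots+\gamma^{k-1}r_k\},\qquad p^o_{ss'}=E\{\gamma^k\delta_{s_ks'}\},
$$

where a run that never stops contributes its full return to the first quantity and zero to the second. Fix $o$ and $s'$. Both learning rules have the form

$$
m_{t+1}(s)=m_t(s)+\alpha_t(s,o)\big[g_{t+1}+\gamma(1-\beta_o(s_{t+1}))\,m_t(s_{t+1})-m_t(s)\big], \tag{9}
$$

with $g_{t+1}=r_{t+1}$ when estimating $r^o_s$, and $g_{t+1}=\gamma\beta_o(s_{t+1})\delta_{s_{t+1}s'}$ when estimating $p^o_{ss'}$.

**Corollary 3 (Convergence of intra-option model learning)** *Under the assumptions of Theorem 1, the estimates (9) converge w.p.1 to the true model.*

**Proof:** Let $m^*$ be the part of the model being estimated, and let $\Delta_t=m_t-m^*$. When $(s,o)$ is consistent, let $w_t(s)$ be the bracket in (9) evaluated at $m^*$, and let $h_t(s)=\gamma(1-\beta_o(s_{t+1}))\Delta_t(s_{t+1})$. Otherwise let both be zero. Then (6) holds. Conditioning on the first transition in the definition of $m^*$ shows that $w_t$ has conditional mean zero, and (1) bounds its conditional second moment. The rest of the proof of Theorem 1 applies unchanged. ⋄

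## 8 Closing

The proof uses two properties of the update. Each sampled target is a contraction of the table, and the target computed from the correct table is unbiased with bounded variance. The second property makes the weighted noise a convergent series, whatever the estimates do. Once the tail of that series is added to the error, the first property gives both boundedness and convergence. The theorem of Jaakkola et al. is more general, since it requires a contraction only in expectation, but intra-option Q-learning does not need that generality. Our argument does rely on discounting and on a tabular representation, and we claim no rate of convergence.

## References

Belomestny, D., Gasnikov, A., Gladin, E., Naumov, A., Rubtsov, A., Sapronov, Y., Tiapkin, D. & Yudin, N. (2026). Mathematical methods of reinforcement learning. arXiv:2607.06935.

Borkar, V. S. & Meyn, S. P. (2000). The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization, 38*(2), 447–469.

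Jaakkola, T., Jordan, M. I. & Singh, S. P. (1994). On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation, 6*(6), 1185–1201.

Karandikar, R. L. & Rao, B. V. (2024). Stochastic approximation in infinite dimensions. arXiv:2402.17258.

Kushner, H. J. & Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications* (2nd ed.). Springer.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Regehr, M. T. & Ayoub, A. (2021). An elementary proof that Q-learning converges almost surely. arXiv:2108.02827.

Sutton, R. S., Precup, D. & Singh, S. (1998). Intra-option learning about temporally abstract actions. In *Proceedings of the Fifteenth International Conference on Machine Learning* (pp. 556–564). Morgan Kaufmann.

Szepesvári, C. (1998). *Static and Dynamic Aspects of Optimal Sequential Decision Making*. PhD thesis, József Attila University.

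Szepesvári, C. & Littman, M. L. (1999). A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation, 11*(8), 2017–2060.

Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning, 16*, 185–202.

Wainwright, M. J. (2019). Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.

Watkins, C. J. C. H. & Dayan, P. (1992). Q-learning. *Machine Learning, 8*, 279–292.

Williams, D. (1991). *Probability with Martingales*. Cambridge University Press.
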